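# An asymptotically exact *n* out of *n* bootstrap test for heavy-tailed means

Claude

*Autonomous unpublished manuscript*

*MSC:* primary 62G09, 60F05; secondary 60G55, 62G32

*Keywords:* Weighted bootstrap; Sub-sampling; Stable law; Point process; Exchangeability; Lindeberg's method

**Abstract.** When the variance is infinite, bootstrap inference for a mean has relied on resamples of size $m=o(n)$, on symmetry, or on estimates of the tail. We give a randomized bootstrap test that needs none of these. The data are multiplied by two layers of lognormal weights, and only the second layer is redrawn. For i.i.d. data attracted to any stable law of index $\alpha\in(1,2]$, the $p$-value is asymptotically uniform for every fixed variance of the weights. With a suitable studentization, the confidence set shrinks at the rate of the sample mean. Under a second order tail condition with exponent $\beta<2-\alpha$, or with $2+\beta$ moments when $\alpha=2$ and $\beta<1$, the error in level is $O(n^{-\beta/\alpha})$. No test whose local power has positive slope improves on this order uniformly over these classes. Among square integrable weights that have a fixed law and are i.i.d. across observations, only ours make the observed sum and its rescaled replicates asymptotically exchangeable for an interval of values of $\alpha$.

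## 1. Introduction

The bootstrap of Efron (1979) attaches random weights to observations $X_1,\ldots,X_n$ and recomputes a statistic from the weighted sample. The Bayesian and wild bootstraps do the same with other weights. For the mean of heavy-tailed data this breaks down. Athreya (1987), Knight (1989) and Hall (1990) showed that a few extreme observations govern the bootstrap distribution, so that its limit is random.

The usual remedy is to resample only $m$ points, with $m\to\infty$ and $m/n\to0$. See Arcones and Giné (1989), Hall and LePage (1996) and Romano and Wolf (1999), and Chiang et al. (2023) for uniform validity and clustered data. Del Barrio and Matrán (2000) gave conditions under which a weighted scheme is consistent. Ishwaran et al. (2009) constructed such a scheme from gamma weights with shape proportional to $m/n$. Their aim was a bootstrap that uses all $n$ observations and is insensitive to $m$. Their consistency theorem for heavy tails nevertheless needs the same two limits on $m$, and their Theorem 3.2 shows that i.i.d. weights with a fixed law leave a random limit. The choice of $m$ is delicate (Bickel and Sakov, 2008), and even the best choice can give a poor approximation (Hall and Jing, 1998).

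Two other remedies are known. For symmetric data one can randomize signs (Cavaliere et al., 2013). One can also estimate the tail parameters, as in Peng (2001) and Cornea-Madeira and Davidson (2015), which requires choosing a growing number of order statistics. Müller (2020) uses a fixed number of order statistics, but assumes a finite variance.

In this paper we show that a valid weighted bootstrap test exists with effective resample size proportional to $n$, for arbitrary skewness and with no estimate of the tail. The construction of Ishwaran et al. works because i.i.d. positive multipliers change only the scale of a Poisson process with power law intensity. For lognormal multipliers this operation is also *reversible* up to scale, whatever the index. We therefore weight the data once and bootstrap the weighted sample. In the limit, the original data look like one more replicate.

Our main result, Theorem 3.1, bounds the distance between the law of the $p$-value and the uniform law for every $n$. It gives asymptotic exactness on all stable domains of attraction with $1<\alpha\le2$. Theorem 3.2 gives the rate under tail or moment conditions, with a matching lower bound for tests whose local power has positive slope. Theorem 3.3 treats confidence sets, and Theorem 3.4 characterizes the weights. Section 4 deals with point processes.

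Several ingredients are borrowed. Taking one step back in a Markov chain and then many independent steps forward is the parallel method of Besag and Clifford (1989). Tests based on approximate exchangeability are studied by Barber and Janson (2022) and Huang (2026). Cavaliere and Georgiev (2020) showed that a bootstrap with a random limit can still be valid. The lognormal identity in Lemma 2.1 is known as put–call symmetry (Carr and Lee, 2009; Molchanov and Schmutz, 2011). The same change of measure underlies the processes of Brown and Resnick (1977); see Kabluchko et al. (2009) and Molchanov et al. (2014). To our knowledge it has not been used to remove an unknown tail index and skewness from a testing problem.

## 2. The reversible bootstrap

To test that the mean equals $\theta$, put $Y_i=X_i-\theta$ and $Y=(Y_1,\ldots,Y_n)$. Products of vectors are taken coordinatewise. Let $T$ be a statistic with $T(cv)=T(v)$ for $c>0$, and fix $\sigma,\tau>0$. All weights below have logarithms distributed as $N(0,\sigma^2)$. The variables $\varepsilon$ have the logistic distribution function $G(x)=1/(1+e^{-x})$. All are independent of each other and of the data.

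1. Draw $W=(W_1,\ldots,W_n)$ and $\varepsilon_0$. Set $H=WY$ and $T_0=T(Y)+\tau\varepsilon_0$.
2. Draw $W^*=(W_1^*,\ldots,W_n^*)$ and $\varepsilon^*$. Set $T^*=T(W^*H)+\tau\varepsilon^*$.
3. Keeping $H$ fixed, carry out step 2 a total of $B$ times, which gives $T_1^*,\ldots,T_B^*$.

The noise smooths the rejection region, and $\tau$ may be any positive number. The $p$-value against larger means is $U_B=(1+\#\{b:T_b^*\ge T_0\})/(B+1)$. As $B\to\infty$ it tends to

$$U=P^*(T^*\ge T_0)=E^*G\Big(\frac{T(W^*H)-T(Y)}{\tau}-\varepsilon_0\Big),\tag{2.1}$$

where $P^*$ and $E^*$ refer to step 2 alone. We measure the error in level by

$$e(U)=\sup_{0<u<1}|P(U\le u)-u|.$$

For $1\le k\le B$ we have $P(U_B\le k/(B+1))=Eh(U)$, where $h(x)=P(\mathrm{Bin}(B,x)<k)$ decreases from 1 to 0 and has integral $k/(B+1)$. Thus $e(U)$ also bounds the error at these levels, for every $B$.

We use two statistics. Let $\psi$ be one of

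$$\psi_0(x)=x^2/2,\qquad \psi_1(x)=2\sqrt{4+x^2}-4,$$

and put $\ell(x)=x+\psi(x)$. For $v\ne0$, convexity gives unique positive roots $\lambda_+$ and $\lambda_-$ of the equations $\sum_i\ell(\pm\lambda v_i)=1$. Define

$$T(v)=\frac{\lambda_--\lambda_+}{\sqrt{2\lambda_+\lambda_-}},\qquad T(0)=0.\tag{2.2}$$

For $\psi_0$ this is exactly the self-normalized sum $\sum v_i/(\sum v_i^2)^{1/2}$. For $\psi_1$ the studentization draws on more observations as the sum grows, which is what Theorem 3.3 needs.

Since $T$ is scale invariant, the weights may be multiplied by a constant in the analysis, even one that depends on the unknown $\alpha$. This allows us to use the following lemma.

**Lemma 2.1.** *Let $\alpha>0$ and $\log W\sim N(-\alpha\sigma^2/2,\sigma^2)$. Let $\Theta$ be measurable, with $\Theta(ca,cb)=c^\alpha\Theta(a,b)$ for $a,b,c>0$. Then $EW^\alpha=1$ and*

$$E\Theta(1,W)=E\Theta(W,1)$$

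*whenever $\Theta\ge0$ or $\Theta(1,W)$ is integrable.*

**Proof.** We have $\Theta(1,W)=W^\alpha\Theta(1/W,1)$. Under the probability measure with density $W^\alpha$, the law of $\log W$ is $N(\alpha\sigma^2/2,\sigma^2)$. Hence $1/W$ has the original law of $W$. □

## 3. Stable domains of attraction

Throughout this section $T$ is given by (2.2), with either choice of $\psi$ unless one is specified.

Put $\rho(x)=\min(x^2,|x|)$. For $1<\alpha<2$ and $p\in[0,1]$, let $M_{\alpha,p}$ be the probability measure proportional to

$$\rho(x)\{pI(x>0)+(1-p)I(x<0)\}|x|^{-\alpha-1}\,dx.$$

Let $M_{2,p}=\delta_0$. Define

$$\mathcal A_{\alpha,p}\,g=\int\tilde g\,dM_{\alpha,p},\qquad \tilde g(x)=\frac{g(x)-g(0)-g'(0)x}{\rho(x)},\quad \tilde g(0)=\frac{g''(0)}2.$$

This is the generator, evaluated at the origin, of a mean zero $\alpha$-stable Lévy process. It satisfies

$$\mathcal A_{\alpha,p}[g(c\,\cdot)]=c^\alpha\mathcal A_{\alpha,p}\,g\quad(c>0),\qquad \mathcal A_{\alpha,p}\,\rho=1.\tag{3.1}$$

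For $g\in C^3(\mathbb R)$ write $\|g\|=\max_{1\le k\le3}\sup|g^{(k)}|$. By Taylor's formula, $\tilde g$ is bounded by $2\|g\|$ and has Lipschitz constant at most $\|g\|$.

**Theorem 3.1.** *Let $Y_1,\ldots,Y_n$ be independent and integrable. Take any $1<\alpha_0\le\alpha\le2$, $a>0$, $p_i\in[0,1]$, and $s_i\in[0,1/2]$ with $\sum s_i=1$. Put*

$$\Delta=\sum_{i=1}^n\ \sup_{\|g\|\le1}\big|Eg(Y_i/a)-g(0)-s_i\mathcal A_{\alpha,p_i}\,g\big|.$$

*Then, for a constant $C$ depending only on $\alpha_0$ and $\tau$,*

$$e(U)\le e^{C(1+\sigma^2)}\Delta.$$

The proof is in Appendix A. The quantity $\Delta$ is the one that arises when Lindeberg's method is used to compare $\sum Y_i/a$ with a *known* stable law. The bound has no further term for estimating that law.

Now let the $Y_i$ be i.i.d., non-degenerate, with mean zero, and attracted to a stable law of index $\alpha\in(1,2]$. We use two standard consequences (Feller, 1971, Section XVII.5). There are norming constants $a_n$ and a $p\in[0,1]$ such that

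$$M_n(dx):=n\rho(x)P(Y_1/a_n\in dx)\to M_{\alpha,p}(dx)\quad\text{weakly}.\tag{3.2}$$

Also, with $V(x)=E[Y_1^2;|Y_1|\le x]$,

$$\frac{x\,E[|Y_1|;|Y_1|>x]}{V(x)}\to\frac{2-\alpha}{\alpha-1}\quad\text{as }x\to\infty.\tag{3.3}$$

**Corollary 3.1.** *Let the $X_i$ be i.i.d. and non-degenerate, with mean $\theta$, in the domain of attraction of a stable law of index $\alpha\in(1,2]$. Then $e(U)\to0$ for all fixed $\sigma,\tau>0$.*

**Proof.** With $a=a_n$ and $s_i=1/n$, we have $\Delta=\sup_{\|g\|\le1}|\int\tilde g\,d(M_n-M_{\alpha,p})|$. Weak convergence is uniform over uniformly bounded, uniformly Lipschitz functions. □

### 3.1. Accuracy

For $1<\alpha<2$ and $0<\beta<2-\alpha$, let $\mathcal P(\alpha,\beta,K)$ consist of the mean zero laws such that, for some $c\in[1/K,K]$ and $p\in[0,1]$,

$$|x^\alpha P(Y_1>x)-cp|+|x^\alpha P(Y_1<-x)-c(1-p)|\le Kx^{-\beta},\qquad x>0.\tag{3.4}$$

For $0<\beta\le1$, let $\mathcal P(2,\beta,K)$ consist of the mean zero laws with $EY_1^2\ge1/K$ and $E|Y_1|^{2+\beta}\le K$.

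A test that ignores the data has no error in level, so a lower bound must assume some power. Fix $p$, and let $Z$ be the value at time one of the process generated by $\mathcal A_{\alpha,p}$. For a sequence of possibly randomized tests, let $\pi_n(t)$ be the rejection probability when the $Y_i$ are i.i.d. copies of $Z+tn^{1/\alpha-1}$. This shift has the order of the error of the sample mean. Call the sequence *sensitive* if, for some $c_0,t_0>0$,

$$\pi_n(t)\ge\pi_n(0)+c_0t-o(n^{-\beta/\alpha})\quad\text{uniformly in }0\le t\le t_0.$$

**Theorem 3.2.** *Consider i.i.d. sampling, with $\mathcal P=\mathcal P(\alpha,\beta,K)$ as above.*

(i) *For a constant $C$ depending only on $\alpha,\beta,K,\tau$,*

$$\sup_{\mathcal P}e(U)\le e^{C(1+\sigma^2)}n^{-\beta/\alpha}.$$

(ii) *Let $\beta<1$, which is automatic if $\alpha<2$. For fixed $\sigma,\tau>0$ and $u\in(0,1)$, the test that rejects when $U\le u$ is sensitive.*

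(iii) *Let $\beta<1$ and $K\ge K_0(\alpha,\beta,p)$. Every sensitive sequence of tests $\phi_n$ satisfies, for every $u$,*

$$\liminf_{n\to\infty}\ n^{\beta/\alpha}\sup_{F\in\mathcal P}|E_F\phi_n-u|>0.$$

For comparison, under a tail condition of type (3.4) the index $\alpha$ can only be estimated at the slower rate $n^{-\beta/(\alpha+2\beta)}$ (Hall and Welsh, 1984).

**Proof.** (i) Each law in $\mathcal P$ has a $p$ and a constant $\gamma$, bounded away from zero over $\mathcal P$, such that

$$|Eg(bY_1)-g(0)-\gamma b^\alpha\mathcal A_{\alpha,p}\,g|\le Cb^{\alpha+\beta}\|g\|,\qquad b>0.\tag{3.5}$$

For $\alpha=2$, take $\gamma=EY_1^2$ and use Taylor's formula. For $\alpha<2$, take $\gamma=c\alpha/\{(\alpha-1)(2-\alpha)\}$. Integration by parts on each half-line and (3.4) bound the left side of (3.5) by

$$2K\|g\|\,b^{\alpha+\beta}\int_0^\infty\min(x,1)\,x^{-\alpha-\beta}dx.$$

The integral is finite because $1<\alpha+\beta<2$. Apply Theorem 3.1 with $s_i=1/n$ and $a=1/b=(\gamma n)^{1/\alpha}$.

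(ii) See Appendix B.

(iii) We use a contamination in the manner of Bahadur and Savage (1956). Set

$$L=2/c_0,\quad t=L^{1-\alpha-\beta}n^{-\beta/\alpha},\quad b=tn^{1/\alpha-1},\quad x_n=Ln^{1/\alpha},\quad \epsilon=\frac b{b+x_n}.$$

The law $F_n=(1-\epsilon)\mathscr L(Z+b)+\epsilon\delta_{-x_n}$ has mean zero. Moreover $\epsilon x_n^{\alpha+\beta}\le1$ and $n\epsilon\le t/L$.

For $\alpha<2$, each tail of $Z$ is a multiple of $x^{-\alpha}$ plus $O(x^{-2\alpha})$. So $Z+b$ satisfies (3.4) uniformly in $|b|\le1$, and the atom adds at most $x^{-\beta}$ to the left side. For $\alpha=2$ the atom adds at most one to the moment of order $2+\beta$. Hence $F_n$ and $\mathscr L(Z)$ lie in $\mathcal P$ for $K\ge K_0$ and large $n$.

Samples of size $n$ from $F_n$ and from $Z+b$ are within $n\epsilon$ in total variation. Therefore

$$E_{F_n}\phi_n-\pi_n(0)\ge\pi_n(t)-\pi_n(0)-t/L\ge c_0t/2-o(n^{-\beta/\alpha}).$$

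One of these two null rejection probabilities differs from $u$ by at least half this amount. □

### 3.2. Confidence sets

Write $U(\theta)$ for (2.1), with the same $W$ and $\varepsilon_0$ for all $\theta$. For $u\in(0,1)$ let $\mathcal C_n=\{\theta:u/2<U(\theta)\le1-u/2\}$. This set need not be an interval.

**Theorem 3.3.** *Let the $X_i$ be as in Corollary 3.1, with mean $\theta_0$. Use $\psi=\psi_1$ and fixed $\sigma,\tau>0$. Then $P(\theta_0\in\mathcal C_n)\to1-u$ and*

$$\sup_{\theta\in\mathcal C_n}|\theta-\theta_0|=O_P(a_n/n).$$

Here $a_n/n$ is the order of $\bar X-\theta_0$. The proof is in Appendix C.

### 3.3. Other weighted bootstraps

We next ask whether other weights would serve. Attach to each observation an independent copy $(V_{i,0},\ldots,V_{i,B})$ of a vector $(V_0,\ldots,V_B)$, independently of the data. Here $V_0=1$ represents the observed sample. The weights may be negative or zero, and they may be dependent across replicates.

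**Theorem 3.4.** *Let $B\ge1$ and $EV_b^2<\infty$ for all $b$. Let $I\subset(1,2)$ be a non-empty open interval, and let the $Y_i$ be i.i.d. centered Pareto variables of index $\alpha$. The following are equivalent.*

(a) *For each $\alpha\in I$ there are constants $c_b=c_b(\alpha)>0$ such that the limit law of $n^{-1/\alpha}(c_b\sum_iV_{i,b}Y_i)_{0\le b\le B}$ is exchangeable.*

(b) *For some $\sigma\ge0$ and constants $k_b>0$, the vector $(V_b)_{1\le b\le B}$ has the law of $(k_bWW^{(b)})_{1\le b\le B}$, where $\log W,\log W^{(1)},\ldots,\log W^{(B)}$ are i.i.d. $N(0,\sigma^2)$.*

**Proof.** We use Breiman's lemma (Basrak et al., 2002, Proposition A.1). It states that if $X$ is regularly varying with index $\alpha$ and limit measure $\mu$, and $A$ is an independent random matrix with a finite moment of order above $\alpha$, then $AX$ has limit measure $E\,\mu\circ A^{-1}$. Hence the limit in (a) is the mean zero stable law with Lévy measure

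$$\Pi(\cdot)=E\int_0^\infty I\{y(c_0V_0,\ldots,c_BV_B)\in\cdot\}\,\alpha y^{-\alpha-1}dy.$$

It is exchangeable exactly when $\Pi$ is invariant under permutations of the coordinates.

Assume (b). Take $c_0=1$, and choose the other $c_b$ so that all the factors are normalized as in Lemma 2.1. That lemma replaces $(1,WW^{(1)},\ldots,WW^{(B)})$ by $(W,W^{(1)},\ldots,W^{(B)})$ in the formula for $\Pi$. This gives (a).

Assume (a). Since $\Pi$ is carried by $\{x_0>0\}$, invariance forces all $V_b>0$ almost surely. Take $t_0,\ldots,t_B>0$ with sum $\alpha$. Then

$$E\prod_{b=0}^B(c_bV_b)^{t_b}=\int_{|x|>1}\prod_{b=0}^B(x_b/|x|)^{t_b}\,\Pi(dx)\tag{3.6}$$

is symmetric in $t_0,\ldots,t_B$. For a single $\alpha$, compare Molchanov and Schmutz (2011).

The function $\chi(t)=\log E\prod_{b\ge1}V_b^{t_b}$ is finite and analytic on the simplex $\{t_b>0,\ \sum_{b\ge1}t_b<2\}$. Let $Jt=(-\sum_{b\ge1}t_b,t_2,\ldots,t_B)$, an invertible linear map. Exchanging $t_0$ and $t_1$ in (3.6) shows that $\chi(t)-\chi(\alpha e_1+Jt)$ is affine in $t$. The Hessians therefore satisfy

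$$\chi''(t)=J^{\mathsf T}\chi''(\alpha e_1+Jt)J,\qquad \alpha\in I,\quad \sum_{b\ge1}t_b<1.$$

The left side does not involve $\alpha$. Thus $\partial_1\chi''$ vanishes on an open set, and by analyticity on the whole simplex. The same holds for each $\partial_b\chi''$, so $\chi$ is quadratic.

An exponential tilt of the law of $(\log V_b)$ is therefore Gaussian, and hence so is the law itself. The second derivative of the logarithm of (3.6) along $e_b-e_{b'}$ is $\mathrm{Var}(\log V_b-\log V_{b'})$. By symmetry it has one value, say $2\sigma^2$, for all $0\le b<b'\le B$. Since $\log V_0=0$, the remaining logarithms have variances $2\sigma^2$ and covariances $\sigma^2$. This is (b). □

In particular, for $B\ge2$, non-degenerate weights that are independent across replicates cannot satisfy (a). The shared first layer is necessary.

## 4. The reversible bootstrap for point processes

For statistics of the extreme points, the dimension and the index are unrestricted. Let the $Y_i$ be i.i.d. in $\mathbb R^d$, with

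$$nP(a_n^{-1}Y_1\in\cdot)\xrightarrow{\rm v}\mu(\cdot)\quad\text{on }[-\infty,\infty]^d\setminus\{0\}.\tag{4.1}$$

Here $\mu$ is non-null, has no mass at infinity, and satisfies $\mu(cA)=c^{-\alpha}\mu(A)$ for some $\alpha>0$. The weights remain scalar.

**Theorem 4.1.** *Assume (4.1). Let $T(v)=t(\sum_i\delta_{v_i})$, where $t$ is real-valued, measurable and invariant under dilations. Suppose that $t$ is almost surely vaguely continuous at a Poisson random measure with mean measure $\mu$. Then $e(U)\to0$ for all fixed $\sigma,\tau>0$.*

**Proof.** Normalize the weights as in Lemma 2.1, and fix $B$. Take continuous $f_0,\ldots,f_B\ge0$ with compact support, and let $\varphi(x_0,\ldots,x_B)=1-\exp(-\sum_bf_b(x_b))$. Put

$$\Theta(a,b)=E\int\varphi(ax,bW^{(1)}x,\ldots,bW^{(B)}x)\,\mu(dx).$$

Consider the point processes of the data and of the $B$ replicates, all divided by $a_n$. By Breiman's lemma, their joint Laplace functional tends to $\exp\{-E\Theta(1,W)\}$. By Lemma 2.1 this equals $\exp\{-E\Theta(W,1)\}$.

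The limit is therefore $(\sum_j\delta_{W_j^{(b)}x_j})_{0\le b\le B}$, where the $x_j$ form a Poisson process with mean measure $\mu$ and all weights are i.i.d. These processes are exchangeable. Each is Poisson with mean measure $\mu$, since $EW^\alpha=1$.

By continuous mapping, $(T_0,T_1^*,\ldots,T_B^*)$ has an exchangeable limit, and the noise excludes ties. Hence

$$EU^B=P(T_0\le\min_bT_b^*)\to1/(B+1).$$

These are the moments of the uniform law. □

The following examples concern the level of the test only.

### 4.1. Example 1 (convex hulls)

Let $d=2$, and form the convex hull of the points and the origin. Let $t$ be its area divided by its squared perimeter. Vague convergence to a point measure with no points at infinity implies Hausdorff convergence of these hulls. So Theorem 4.1 applies. It gives an asymptotically exact check of (4.1) that uses no threshold and no estimate of the spectral measure.

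### 4.2. Example 2 (endpoints)

Let $\theta$ be the upper endpoint of the law of $X_1$, a case in which Efron's bootstrap fails (Bickel and Freedman, 1981). Suppose that $P(X_1>\theta-x)$ is regularly varying at $0$ with unknown index $\alpha>0$. Then $Y_i=1/(\theta-X_i)$ satisfies (4.1). Take for $t$ the ratio of the largest point to the $k$th largest, for any fixed $k\ge2$. This gives an asymptotically exact test of $\theta$.

## 5. Further remarks

*The role of $m$.* For the total weights $\omega_i=W_iW_i^*$ and fixed $\sigma$, the effective resample size $(\sum\omega_i)^2/\sum\omega_i^2$ is asymptotic to $ne^{-2\sigma^2}$. Theorem 3.2(i) also allows $\sigma$ to vary with $n$. On its classes, the test is asymptotically exact uniformly over $0<\sigma^2\le c\log n$ for a small $c>0$. If $\sigma^2=o(\log n)$, the error is at most $n^{-\beta/\alpha+o(1)}$.

*The cost in power.* Suppose the $Y_i$ come from a fixed law with mean zero and unit variance, shifted by $t/\sqrt n$. Both statistics then equal the self-normalized sum plus $o_P(1)$. Put $r=e^{-\sigma^2}$. By the central limit theorem, the statistic and its replicates, before noise is added, are asymptotically normal with unit variances, common correlation $r$ and means $(t,rt,\ldots,rt)$. Thus the bootstrap distribution is random in the limit even here. The common component cancels from the ranks, and as $\tau\downarrow0$ the Pitman efficiency relative to the $t$-test tends to $1-e^{-\sigma^2}$. The choice of $\sigma$ trades power against the constant in Theorem 3.1. We have not optimized that constant or studied it numerically.

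*Unequal scales.* Let $Y_i=z_i\xi_i$, with constants $z_i$ not all zero and i.i.d. $\xi_i$ from $\mathcal P(\alpha,\beta,K)$. This is the score in a regression on one fixed regressor. Put $s_i=|z_i|^\alpha/\sum_j|z_j|^\alpha$, and replace $p$ by $1-p$ when $z_i<0$. Then (3.5) and Theorem 3.1 give

$$e(U)\le e^{C(1+\sigma^2)}\sum_is_i^{1+\beta/\alpha}.$$

The bound is trivial if some $s_i>1/2$.

*Randomization.* The $p$-value depends on the draws in step 1. Its average $\bar U=E(U\mid Y)$ does not. For $u<1/2$, the inequalities of Markov and Jensen give $P(\bar U\le u)\le E(2u-U)_+/u\le2u+2e(U)$. This is the usual factor of two for averaged $p$-values; compare Barber and Ramdas (2026).

*Sample splitting.* For a fixed $B$ there is a simpler asymptotically exact rank test. Cut the sample into $B+1$ groups of unequal sizes, and rank the self-normalized sum of the largest group among the others. That test does not use the full-sample statistic, and letting $B\to\infty$ forces groups of size $o(n)$ again. Theorem 3.1 concerns the full-sample statistic and is uniform in $B$ and in the level.

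## Appendix A. Proof of Theorem 3.1

The idea is to exchange the data and the first weighted sample, one coordinate at a time. After all $n$ exchanges the $p$-value is exactly uniform.

Constants $c,C>0$ depend only on $\alpha_0$ and $\tau$. We write $C_\sigma$ for a constant of the form $e^{C(1+\sigma^2)}$. By scale invariance we may take $a=1$ and normalize all weights as in Lemma 2.1. Write $\mathcal A_i=\mathcal A_{\alpha,p_i}$.

The theorem is trivial if $2e^{6\sigma^2}\Delta>1$. It therefore suffices to prove $e(U)\le C_\sigma\eta$ for every $\eta\in(0,1]$ with $\eta\ge2e^{6\sigma^2}\Delta$.

Both choices of $\psi$ are even and convex, and satisfy

$$\psi\ge\psi_1\ge\rho/3,\qquad \psi_1\le2\rho,\qquad 2|x|-4\le\psi(x)\le x^2/2,\qquad \ell\ge-1.\tag{A.1}$$

Direct differentiation also gives, for $j+k\le3$ and $k\ge1$ in the second inequality,

$$|(x\partial_x)^j\psi(x)|\le C\psi(x)\quad(j\le3),\qquad |(x\partial_x)^j\ell^{(k)}(x)|\le C(1+|x|).\tag{A.2}$$

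Put $R=\eta^{-1/3}$ and $\kappa(\lambda)=(\lambda-R)_+^4$. For a finite vector $v$ define

$$A_\pm(\lambda;v)=\sum_j\ell(\pm\lambda v_j)+\kappa(\lambda).$$

These functions are convex in $\lambda$ and vanish at zero. Let $\hat T(v)$ be (2.2) computed from the positive roots of $A_\pm=1$, and let $\hat U$ be (2.1) computed from $\hat T$. Finally put

$$\Lambda(v)=\max_\pm\ \sup\{\lambda\ge0:A_\pm(\lambda;v)\le2\},$$

$$D_0(v)=1+\#\{j:|v_j|>1\}+\Big|\sum_jv_jI(|v_j|\le1)\Big|,\qquad D=D_0+\Lambda.$$

Note that $\hat T(v)=T(v)$ when $\Lambda(v)<R$.

**Lemma A.1.** *Let $(v,y)$ be $v$ with one further coordinate $y$, and let $D=D(v)$. Then $y\mapsto\hat T(v,y)$ is $C^3$, and for all $y\in\mathbb R$,*

$$|\hat T(v,y)|\le CD,\qquad |\partial_y^k\hat T(v,y)|\le CD^C\quad(k=1,2,3).$$

**Proof.** Let $S$ be the sum of the coordinates of $(v,y)$. Let $\lambda$ be either root, and let $\Psi=\sum_j\psi(\lambda v_j)+\psi(\lambda y)$. Since $\ell\ge-1$, we have $\lambda\le\Lambda(v)\le D$.

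Apply $\psi(x)\ge2|x|-4$ to the coordinates of absolute value above one. As $D_0(v,y)\le2D$, this gives $\lambda|S|\le\Psi/2+6D^2$. The equation for the root gives $\Psi\le1+\lambda|S|$. Hence

$$\Psi+\lambda|S|\le CD^2.\tag{A.3}$$

If $S\ge0$, then $\lambda_+\le\lambda_-$ and $A_+(\lambda_-)=1+2\lambda_-S$. Convexity yields $\lambda_-/\lambda_+\le1+2\lambda_-S\le CD^2$. The case $S<0$ is symmetric. With $r_\pm=\log\lambda_\pm$ we thus have

$$\hat T=\sqrt2\sinh\frac{r_--r_+}2,\qquad \cosh\frac{r_--r_+}2\le CD.\tag{A.4}$$

Now $r_\pm(y)$ solves $F_\pm(r,y):=A_\pm(e^r;v,y)=1$, and $F_\pm$ is $C^3$. At the root, convexity gives $\partial_rF_\pm=\lambda A_\pm'(\lambda)\ge1$. Also $|\lambda y|\le2+\Psi$. So (A.2) and (A.3) bound every partial derivative of $F_\pm$ of order one to three by $CD^5$ at the root.

The first three derivatives of $r_\pm$ are polynomials in these partial derivatives and in $1/\partial_rF_\pm$. They are therefore bounded by $CD^C$, and (A.4) completes the proof. □

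**Lemma A.2.** *Let $v=(v_j)$ have independent integrable coordinates, where $j$ runs over $1,\ldots,n$ with at most one index omitted. Suppose that*

$$\sum_j\sup_{\|g\|\le1}|Eg(v_j)-g(0)-s_j\mathcal A_jg|\le\eta.\tag{A.5}$$

*Then $P(\Lambda(v)\ge R)\le C\eta^4$. Also $Ee^{tD(v)}\le C_t$ for every $t>0$, where $C_t$ depends only on $t$ and $\alpha_0$.*

**Proof.** Taking $g(x)=x$ and $g=\psi_1$ in (A.5) gives $\sum|Ev_j|\le1$ and $\sum E\rho(v_j)\le C$. By Taylor's formula,

$$E\exp\{tI(|v_j|>1)\pm tv_jI(|v_j|\le1)\}\le1+C_t\{|Ev_j|+E\rho(v_j)\}.$$

Multiplying over $j$ gives $Ee^{tD_0}\le C_t$.

Let $\ell_1(y)=y+\psi_1(y)$, so that $|\ell_1(y)|\le3|y|$. For $z\ge-1$ we have $e^{-z}-1+z\le\rho(z)$. Hence, for $0<\vartheta\le1/3$,

$$e^{-\vartheta\ell_1(y)}-1+\vartheta y\le-\vartheta\rho(y)/3+\rho(3\vartheta y).$$

Since $\alpha_0>1$, we can fix $\vartheta$ with $(3\vartheta)^{\alpha_0}\le\vartheta/12$. For $1\le x\le R$ let $g_\pm(y)=\exp\{-\vartheta\ell_1(\pm xy)\}$. By (3.1), $\mathcal A_jg_\pm\le-\vartheta x^\alpha/4$. Also $\eta\|g_\pm\|\le C\eta x^3\le C$ and $\sum_js_j\ge1/2$.

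The event $\Lambda\ge x$ implies $\sum_j\ell_1(\pm xv_j)\le2$ for one of the signs. Markov's inequality and (A.5) now give

$$P(\Lambda\ge x)\le e^{2\vartheta}\sum_\pm\exp\Big\{\sum_j(Eg_\pm(v_j)-1)\Big\}\le Ce^{-cx^{\alpha_0}},\qquad1\le x\le R.\tag{A.6}$$

Taking $x=R$ proves the first claim. Since $\alpha_0>1$, (A.6) also bounds $Ee^{t\min(\Lambda,R)}$.

To treat $\Lambda\ge R$, use $\ell(x)\ge x$ on the coordinates with $|v_j|\le1$ and $\ell\ge-1$ on the others. This gives $(\Lambda-R)_+^4\le(2+\Lambda)D_0$, and therefore $\Lambda\le\max(2R,4D_0)$. By the Cauchy–Schwarz inequality and (A.6),

$$E[e^{t\Lambda};\Lambda\ge R]\le e^{2tR}(Ee^{8tD_0})^{1/2}\,Ce^{-cR^{\alpha_0}}\le C_t.$$

A further application of the Cauchy–Schwarz inequality bounds $Ee^{tD}$. □

Condition (A.5) holds whenever each $v_j$ is $Y_j$ times a product $\omega_j$ of zero, one or two independent weights. To see this, condition on $\omega_j$ and use (3.1) together with

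$$E\omega_j^\alpha=1,\qquad \|g(\omega_j\,\cdot)\|\le(\omega_j+\omega_j^3)\|g\|,\qquad E(\omega_j+\omega_j^3)\le2e^{6\sigma^2}.$$

Every random vector to which we apply Lemma A.2 is of this form.

*Step 1: passing from $U$ to $\hat U$.* We have

$$E|U-\hat U|\le P(\Lambda(Y)\ge R)+P(\Lambda(W^*WY)\ge R)\le C\eta^4.$$

Therefore

$$P(|U-\hat U|>\eta^2)\le C\eta^2,\tag{A.7}$$

and $e(U)\le e(\hat U)+C\eta^2$.

*Step 2: the exchange.* Fix $u\in(0,1)$. For $h\in\mathbb R^n$, let $q(h)$ be the unique solution of

$$E^*G(\hat T(W^*h)/\tau-q(h))=u.\tag{A.8}$$

Put $\Phi(y,h)=G(\hat T(y)/\tau-q(h))$. The event $\hat U\le u$ is the event $\hat T(Y)/\tau+\varepsilon_0\ge q(WY)$. Hence

$$P(\hat U\le u)=E\Phi(Y,WY),\qquad\text{while (A.8) gives}\qquad E\Phi(WY,Y)=u.$$

Let $f_i(x,z)=E\Phi(y,h)$, where

$$(y_j,h_j)=\begin{cases}(W_jY_j,\ Y_j),&j<i,\\ (x,\ z),&j=i,\\ (Y_j,\ W_jY_j),&j>i.\end{cases}$$

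Put $g_{i,w}(x)=f_i(x,wx)-f_i(wx,x)$. Telescoping gives

$$P(\hat U\le u)-u=\sum_{i=1}^nEg_{i,W_i}(Y_i).\tag{A.9}$$

*Step 3: smoothness.* We show that all partial derivatives of $f_i$ of order one to three are bounded by $C_\sigma$, uniformly in $i,u,x,z$.

Let $D=D((y_j)_{j\ne i})$ and $D^*=D((W_j^*h_j)_{j\ne i})$. Regard $\zeta=\hat T(W^*h)/\tau$, $q=q(h)$ and $\xi=\zeta-q$ as functions of $z$. By Lemma A.1,

$$|\zeta|\le CD^*,\qquad |\zeta^{(k)}|\le C(W_i^*)^ke^{CD^*}\quad(k=1,2,3).$$

By Lemma A.2, $E^*e^{tD^*}<\infty$ for all $t$, almost surely. Dominated convergence and the implicit function theorem then show that $q$ is $C^3$.

The logistic law satisfies $|G''|\le G'$, $|G'''|\le G'$ and $G'(x+y)\le e^{|y|}G'(x)$. The last inequality and Jensen's inequality give, whatever the value of $q$,

$$\varpi:=\frac{G'(\xi)}{E^*G'(\xi)}\le\frac{e^{|\zeta|}}{E^*e^{-|\zeta|}}\le e^{CD^*}E^*e^{CD^*}.$$

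Differentiating (A.8) three times yields

$$q'=E^*[\varpi\zeta'],\qquad |q''|\le E^*[\varpi(\xi'^2+|\zeta''|)],$$

$$|q'''|\le E^*[\varpi(|\xi'|^3+3|\xi'\xi''|+|\zeta'''|)].\tag{A.10}$$

Substitute each bound into the next. The weight $W_i^*$ is independent of $D^*$. Also, by Hölder's inequality, a product of terms $E^*e^{t_kD^*}$ with $t_k>0$ is at most $E^*e^{(\sum t_k)D^*}$. We obtain

$$|q^{(k)}|\le C_\sigma E^*e^{CD^*}\qquad(k=1,2,3).$$

By the chain rule and Lemma A.1, the partial derivatives of $\Phi$ in $(x,z)$ of order one to three are bounded by $C_\sigma e^{CD}E^*e^{CD^*}$. This bound does not involve $u$, $x$ or $z$. Its expectation is at most $C_\sigma$, by the Cauchy–Schwarz inequality and Lemma A.2. Differentiating under the expectation proves the claim.

*Step 4: cancellation.* We have $g_{i,w}(0)=0$, and Step 3 gives $\|g_{i,w}\|\le C_\sigma(1+w)^3$. Condition on $W_i$ in (A.9) and use the definition of $\Delta$:

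$$\Big|P(\hat U\le u)-u-\sum_is_iE\mathcal A_ig_{i,W_i}\Big|\le C_\sigma\Delta.$$

Let $\Theta_i(a,b)=\mathcal A_i[x\mapsto f_i(ax,bx)]$. By (3.1) it is homogeneous of degree $\alpha$, and it is bounded in absolute value by $C_\sigma(a+b)^\alpha$. Lemma 2.1 gives

$$E\mathcal A_ig_{i,W_i}=E\Theta_i(1,W_i)-E\Theta_i(W_i,1)=0.\tag{A.11}$$

Thus $e(\hat U)\le C_\sigma\Delta$, and Step 1 completes the proof. □

## Appendix B. Proof of Theorem 3.2(ii)

We keep the notation of Appendix A. Constants may now depend on $\alpha,p,\sigma,\tau$ and the level. The estimates are uniform for levels in a compact subset of $(0,1)$.

After division by $n^{1/\alpha}$, an observation $Y_i$ has the law of $Z_{1/n}+t/n$, where $(Z_s)$ is the Lévy process generated by $\mathcal A=\mathcal A_{\alpha,p}$. Let $0\le t\le1$. The map $z\mapsto\mathcal A[g(z+\cdot)]+tg'(z)$ has Lipschitz constant at most $3\|g\|$, and $E|Z_s+ts|\le Cs^{1/\alpha}$ for $s\le1$. Dynkin's formula therefore gives

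$$|n\{Eg(Y_i)-g(0)\}-\mathcal Ag-tg'(0)|\le C\|g\|n^{-1/\alpha}.\tag{B.1}$$

By Theorem 3.1, $\pi_n(0)=u+O(n^{-1/\alpha})$. For small $t$ and large $n$, Appendix A applies with $\eta=C(t+n^{-1/\alpha})$. From (A.9), (A.11) and (B.1),

$$P(\hat U\le u)-u=t\,(1-EW_1)\,\frac1n\sum_i(\partial_1f_i-\partial_2f_i)(0,0)+O(n^{-1/\alpha}).\tag{B.2}$$

Here $EW_1=e^{-(\alpha-1)\sigma^2/2}<1$. It remains to bound the summands from below.

At $y=0$ the roots in Lemma A.1 satisfy $r_\pm'=\mp\lambda_\pm/\partial_rF_\pm$. Put $Q=\sum v_j^2$. At $\lambda=\min(1,Q^{-1/2})$, one of $A_\pm(\lambda;v)$ is at most $1/2$. The larger root therefore exceeds this value of $\lambda$, and (A.4) gives

$$\partial_y\hat T(v,0)\ge c\,D(v)^{-5}\min(1,Q^{-1/2})>0.\tag{B.3}$$

By (A.10), $q'(0)>0$, so $\partial_2f_i(0,0)\le0$. Also, with $v=(y_j)_{j\ne i}$,

$$\partial_1f_i(0,0)=\tau^{-1}E\big[G'(\hat T(v,0)/\tau-q)\,\partial_y\hat T(v,0)\big].$$

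The variables $D$, $Q$, $\hat T$ and $q$ are bounded in probability, uniformly in $i,n,t$. For $D$ and $\hat T$ this follows from Lemmas A.1 and A.2. For $Q$ it follows from $Q\le\sum\rho(v_j)+(\sum\rho(v_j))^2$. For $q$, (A.8) and $G(x)\le e^x$ give $e^{|q|}\le E^*e^{CD^*}/\min(u,1-u)$. Hence (B.3) yields $\partial_1f_i(0,0)\ge c$.

Finally, apply (B.2) at level $u-\eta^2$ and use (A.7):

$$\pi_n(t)\ge u+ct-C(t^2+n^{-1/\alpha}).$$

Take $t_0$ small. Since $\beta<1$, we have $n^{-1/\alpha}=o(n^{-\beta/\alpha})$, so the test is sensitive. □

## Appendix C. Proof of Theorem 3.3

The coverage statement follows from Corollary 3.1. Put $Y_i=X_i-\theta_0$. Take any $K_n\to\infty$, and let $\delta_n=K_na_n/n$. Rescale $\omega_i=W_iW_i^*$ to have mean one. We shall prove that

$$\inf_{\delta\ge\delta_n}\{T(Y+\delta)-T(\omega(Y+\delta))\}\xrightarrow{\rm P}\infty.\tag{C.1}$$

By (2.1) and bounded convergence, this implies $\sup_{\delta\ge\delta_n}U(\theta_0-\delta)\to0$ in probability. Since $T$ is odd, the same argument gives $\inf_{\delta\ge\delta_n}U(\theta_0+\delta)\to1$. As $K_n$ is arbitrary, the theorem follows.

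Write $\psi=\psi_1$ and

$$k(r,x)=r\psi(x/r)=2\sqrt{4r^2+x^2}-4r.$$

As $r$ increases, $k(r,x)$ decreases from $2|x|$ to $0$, while $rk(r,x)$ increases. For $v=Y+\delta$, the numbers $N_\pm=1/\lambda_\pm$ solve

$$r=\pm\sum_iv_i+\sum_ik(r,v_i),\tag{C.2}$$

and $\sqrt2\,T=(N_+/N_-)^{1/2}-(N_-/N_+)^{1/2}$. Let $N_\pm^*$ be the solutions for $v=\omega(Y+\delta)$. Put

$$m(r,\delta)=\delta^{-1}Ek(r,Y_1+\delta),\qquad m^*(r,\delta)=\delta^{-1}Ek(r,\omega_1(Y_1+\delta)).$$

*Step 1: a uniform law of large numbers.* The subgraph of $(y,w)\mapsto k(r,w(y+\delta))/\delta$ is

$$\{(y,w,t):\delta t+4r<0\}\cup\{(y,w,t):(\delta t+4r)^2<16r^2+4w^2(y+\delta)^2\}.$$

These sets are defined by polynomial inequalities of bounded degree, so the functions form a VC-subgraph class. For $\delta\ge\delta_n$, an envelope is $\bar f=2w(1+|y|/\delta_n)$. For such a class,

$$E\sup_f\Big|\sum_i\{f(Y_i,\omega_i)-Ef(Y_i,\omega_i)\}\Big|\le C\,E\Big(\sum_i\bar f(Y_i,\omega_i)^2\Big)^{1/2},$$

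with $C$ depending only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Splitting at $|Y_i|=a_n$ and using (3.2) gives $E(\sum Y_i^2)^{1/2}=O(a_n)$. By Jensen's inequality given $Y$, the right side above is $O(\sqrt n+n/K_n)=o(n)$. Symmetrization also gives $E|\sum\omega_iY_i|=O(a_n)$. The same estimates hold without weights. Thus, uniformly in $r>0$ and $\delta\ge\delta_n$,

$$\frac1{n\delta}\Big\{\pm\sum_iv_i+\sum_ik(r,v_i)\Big\}=\pm1+m(r,\delta)+o_P(1),\tag{C.3}$$

with $m^*$ in place of $m$ for the weighted sample.

For every fixed $b>0$ and large $n$, convexity and $\psi(2x)\le4\psi(x)$ give

$$\sup_{\delta\ge\delta_n}m(bn\delta,\delta)\le\frac{2nE\psi(Y_1/a_n)}{K_n}+\frac1{bn}\to0.\tag{C.4}$$

The same limit holds for $m^*$, since $\psi(wx)\le(w+w^2)\psi(x)$.

*Step 2: a uniform gap in Jensen's inequality.* We claim that there is $\epsilon\in(0,1/5]$ such that, for all $r,\delta>0$,

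$$m(r,\delta)\le1\quad\Longrightarrow\quad m^*(r,\delta)\ge(1+4\epsilon)\,m(r,\delta).\tag{C.5}$$

Put $\xi=(Y_1+\delta)/r$, so that the hypothesis reads $E\psi(\xi)\le\delta/r$. Jensen's inequality gives $\psi(\delta/r)\le\delta/r$, and hence $\delta/r\le3$. Then $2E|\xi|-4\le3$, so

$$r\ge r_1:=\tfrac27\inf_dE|Y_1+d|>0.$$

For $x$ beyond some $x_0$, and for all $\delta$,

$$E[(Y_1+\delta)^2;|Y_1|\le x]\ge V(x)-\frac{(E[Y_1;|Y_1|\le x])^2}{P(|Y_1|\le x)}\ge\frac{V(x)}2.$$

Enlarge $x_0$ so that the ratio in (3.3) is bounded beyond it, and take $L=\max(3,x_0/r_1)$. Then

$$E[\psi(\xi);|Y_1|>Lr]\le\frac4rE[|Y_1|;|Y_1|>Lr]\le\frac{C\,V(Lr)}{r^2}\le C\,E[\xi^2;|Y_1|\le Lr].$$

Consequently $E\psi(\xi)\le C\,E[\xi^2;|\xi|\le L+3]$.

The function $\Gamma(x)=E\psi(\omega_1x)-\psi(x)$ is continuous, and strict convexity makes it positive for $x\ne0$. Also $\Gamma(x)/x^2\to\mathrm{Var}(\omega_1)/2>0$ as $x\to0$. Hence $\Gamma(x)\ge cx^2I(|x|\le L+3)$. It follows that $E\Gamma(\xi)\ge cE\psi(\xi)$, which is (C.5).

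*Step 3: conclusion.* Since $m(0+,\delta)\ge2$, there is $r_\delta$ with $m(r_\delta,\delta)=1-\epsilon$. By (C.4), $r_\delta/(n\delta)\to0$ uniformly in $\delta\ge\delta_n$. Because $rm^*(r,\delta)$ increases in $r$, (C.5) gives

$$m^*((1+\epsilon)r_\delta,\delta)\ge\frac{(1+4\epsilon)(1-\epsilon)}{1+\epsilon}\ge1+\epsilon.$$

The right side of (C.2) decreases in $r$. So (C.3) shows that, with probability tending to one,

$$N_-\le r_\delta\quad\text{and}\quad N_-^*\ge(1+\epsilon)r_\delta\qquad\text{for all }\delta\ge\delta_n.$$

By (C.3) and (C.4), both $N_+$ and $N_+^*$ equal $n\delta(1+o_P(1))$, uniformly in $\delta\ge\delta_n$. The difference in (C.1) is therefore at least

$$\Big(\frac{n\delta}{2r_\delta}\Big)^{1/2}\big\{1-(1+\epsilon)^{-1/2}-o_P(1)\big\},$$

which tends to infinity uniformly. □
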